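# Nearly Tight Lower Bounds for Sample Size and Clause Size in Inductive Logic Programming on Automata

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kietz obtained a hardness result for determinate Horn clauses by taking finite automata as examples and words as hypotheses. We determine almost exactly how many examples, and how large a clause, this learning problem can require. Fix an alphabet of at least two letters, let the examples have at most n states, and allow constant-free clauses of any length. Let T be the number of n-state transition structures, which is roughly (2.27n)ⁿ for two letters. Up to a factor n^{O(log n)}, we prove that:

- the VC dimension of determinate clauses is T, and words already attain it;
- the VC dimension of nondeterminate clauses is 2ⁿT;
- the logarithm of the size of a smallest consistent determinate clause is T in the worst case.

No complexity assumption is used. The resulting sample bounds apply to PAC learners whose sample size may not depend on the length of the target.

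**Keywords:** Inductive Logic Programming, PAC-Learning, VC Dimension, Finite Automata.

## 1 Introduction

Determinate Horn clauses of fixed depth and arity can be learned efficiently. Kietz [15] showed that consistency becomes PSPACE-hard when the depth is unbounded, and inferred that these clauses are not PAC-learnable unless RP = PSPACE. Ten Cate, Funk, Jung and Lutz [6] point out that the inference tacitly assumes short consistent clauses. It is valid when the learner's resources must be bounded independently of the length of the target. We ask how large these resources really are on the examples of Kietz's reduction.

Fix an alphabet Σ of k ≥ 2 letters, two of which are a and b. Implicit constants may depend on k. We write qw for the state reached from q by the word w.

**Definition 1 (Automata as examples).** A *structure* is a complete deterministic transition table over Σ, with an initial state s from which all states are reachable. An *example* is a structure with a set F of final states, written as the ground clause

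h(s) ← {x(q, qx) : q a state, x ∈ Σ} ∪ {f(q) : q ∈ F}.

Both are taken up to isomorphism. A *clause* has head h(X₀) and a body of literals x(Y,Z) and f(Y), all of whose arguments are variables. It *covers* the examples that it θ-subsumes.

We use the following count, due to Korshunov [16]. This form comes from [2] together with Good's estimate [12].

**Theorem 2.** Let ν ∈ (0,1) solve 1 − ν = e^{−kν}, and let γ = 1/((1−ν)(eν)^{k−1}). The number of structures with n states is

T(n) = Θ(√n · γⁿ · n^{(k−1)n}).

For k = 2 we have γ = 2.272…. There are O(T(n)) structures and O(2ⁿT(n)) examples with at most n states.

We will show that the bounds obtained by merely counting these objects are nearly attained. The main idea is that O(log n) additional states turn an automaton into an oracle, which the input word can query repeatedly while a few bits are kept in memory. We then show that the number of distinguishable oracles is almost T(n).

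## 2 Hypothesis Languages and Earlier Bounds

**Definition 3 (Determinate clauses and chains).** A clause is *determinate* on a set of examples if its body can be ordered as follows. Each variable other than X₀ is introduced by a binary literal whose other argument has occurred earlier. In each of the examples, this literal has exactly one solution given the values of the earlier variables.

The *chain* of a word x₁…x_r is

h(X₀) ← x₁(X₀,X₁), …, x_r(X_{r−1},X_r), f(X_r).

Chains are Kietz's encoding of words. They are determinate on all examples and cover exactly the automata that accept the word. As in [15], a determinate hypothesis is required to be determinate on the positive examples.

**Definition 4 (Shattering).** A hypothesis language *shatters* a set of examples if every division of the set into positive and negative examples has a consistent hypothesis. For examples with at most n states, V_chain(n), V_det(n) and V_all(n) are the largest sizes of sets shattered by chains, by determinate clauses and by all clauses.

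Most later work concerns running time. Cohen [8] proved that chains are cryptographically hard to predict. Willard [19] and ten Cate and Dalmau [5] proved coNEXPTIME-completeness of consistency for unrestricted conjunctive queries. The closest results to ours are in [6]: path queries shatter n examples with n elements each, and a smallest consistent query can be exponentially large.

The number V_chain(n) is also the dual VC dimension of n-state automata. Their ordinary VC dimension is (k−1+o(1)) n log₂ n [14].

Classical group theory already gives a large lower bound, for which we claim no credit. By Hall [13] and Dixon [9], a direct power of the alternating group A_n with Ω((n!)^{k−1}) factors has k generators. Words therefore shatter that many permutation automata. But there are at most n(n!)^{k−1} permutation structures with n states. For two letters this falls short of T(n) by a factor of about 6.18ⁿ, so a different construction is needed.

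## 3 Sample Size for Determinate Horn Clauses

**Theorem 5.** For fixed k ≥ 2,

T(n) · n^{−O(log n)} ≤ V_chain(n) ≤ V_det(n) = O(n T(n)).

The lower bound needs one definition and three lemmas. Throughout, m is sufficiently large and R = ⌊m^{3/4}⌋.

**Definition 6 (Oracle).** An *m-oracle* is a minimal automaton D with at most m states and the following properties.

1. Its only non-final state is a sink ⊥, which is not initial.
2. The word a^R takes every state to ⊥.
3. Every state is reached by a word of length at most R.
4. Any two states are separated by a word of length at most R.

Write D(v) = 1 if D accepts v, and D(v) = 0 otherwise.

A word is *z-free* if z is not a factor of it. The word z is *unbordered* if no nonempty proper prefix of z is also a suffix. Thus two different occurrences of an unbordered word cannot overlap.

**Lemma 7.** Every set of m-oracles with distinct languages has a subset 𝒟 of at least half its size for which there exist:

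- an unbordered word z of length Θ(log m) that ends in b;
- a finite set W of z-free words, each of length at most 2R+1.

They can be chosen so that the vectors (D(v))_{v∈W}, for D ∈ 𝒟, are distinct, and W contains a word reaching each state of each D ∈ 𝒟.

*Proof.* We use the test sets of Vasilevskii [18] and Chow [7]. For an oracle D, choose words of length at most R that reach each state and separate each pair of states. Let W(D) consist of the words uxy, where u is a chosen reaching word, x is a letter or empty, and y is a chosen separating word or empty.

Suppose that D′ has at most as many states as D and agrees with D on W(D). The words y distinguish the states of D′ reached by the words u, so these are all the states of D′. The words uxy then show that the transitions and final states correspond to those of D. Hence two oracles with different languages disagree on the test set of one of them.

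Let j be least with 2^{j−1} ≥ 4(k+1)m⁴. Choose z = a^j b y b, with y uniform in {a,b}^{j−1}. This word is unbordered: a prefix ending in b begins with a^j, and a^j occurs only at the start.

The words of W(D) have at most 2(k+1)m⁴ factors of length |z| in total. They are therefore all z-free with probability at least 1/2. Fix a z that works for at least half of the oracles. Let 𝒟 be those oracles, and let W be the union of their test sets. ∎

**Lemma 8.** Each D ∈ 𝒟 can be turned into a structure D̂ with at most m + O(log m) states, including distinguished states g₁,…,g₇ of which g₁ is initial, so that the following holds. For every v ∈ W and every map

π : {1,…,7} × {0,1} → {1,…,7},

there is a word ⟨v,π⟩ of length O(R), independent of D, that takes each g_i to g_{π(i,D(v))}.

*Proof.* We add 22 *rooms*, named e, i, (i,0) and (i,1) for 1 ≤ i ≤ 7.

Each room is a copy of the string-matching automaton for z. Its states are the proper prefixes of z, and it is entered at the empty prefix. When z first occurs in the text read since entry, the run moves from room r to a state g_r, its *gate*. As z is unbordered:

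(∗) If u is z-free, then uz takes the entry of room r to g_r, and the run stays in the room until the last letter.

A *command* assigns to each room a destination, which is a room or D. Encode the commands by words of a constant length κ < |z|. Each gate g_r is the root of a tree that reads κ letters. The last letter leads to the entry of the destination of r, where the entry of D is its initial state. Words that encode no command act as the identity command. Write [r→r′] for the command that sends r to r′ and every other room to itself.

Finally, delete ⊥ from D and redirect the transitions that entered it to the entry of room e. All states are reachable from g₁.

A *block* is a word cuz, where |c| = κ and u is z-free. For a given i, consider the three blocks

[i→D] v z · [e→(i,0)] a^R z · [e→(i,1)] z.

By (∗), they fix every gate other than g_i and g_e. A run from g_i enters D and reads v. There are two cases.

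*Case D(v) = 0.* The run enters room e during v, so the first block ends at g_e. The second block takes it to g_{(i,0)}, and the third leaves it there.

*Case D(v) = 1.* The run is still in D after v, and it enters room e by the end of a^R. Up to the end of a^R, the room reads a proper suffix of z[e→(i,0)]a^R. This suffix is z-free. Indeed, an occurrence of z cannot end in a^R, and the command is shorter than z, so an occurrence would overlap the displayed z. By (∗), the second block ends at g_e. The third takes the run to g_{(i,1)}.

Concatenate these triples for i = 1,…,7. Append one block cz whose command sends each room (i,β) to π(i,β). These 22 blocks form ⟨v,π⟩. ∎

It remains to count oracles. We sample structures as reachable parts of larger random tables, following Carayol and Nicaud [4]. For random final states, Bassino, David and Sportiello [1] showed that states with identical successors are the main obstacle to minimality. We need a similar fact when only arrival at ⊥ can be observed.

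**Lemma 9.** For all large t, there is an m = t + O(log t) for which at least T(t) · t^{−O(log t)} different languages are accepted by m-oracles having at least t − O(log t) states.

*Proof.* Put

N = ⌈t/ν⌉, ℓ = ⌈3 log₂ N⌉, L = ℓ³, K = ℓ⁸.

Let the letters act as independent uniformly random maps on {1,…,N}. The part reachable from state 1 is isomorphic to a given t-state structure with probability

(N−1)(N−2)⋯(N−t+1) / N^{kt} = Θ(t^{−1} γ^{−t} t^{−(k−1)t}).

The estimate follows from Stirling's formula and 1 − ν = e^{−kν}. By Theorem 2, the reachable part has exactly t states with probability Θ(N^{−1/2}), and it is then uniformly distributed. So if some properties fail with total probability o(N^{−1/2}), at least half of all t-state structures are reachable parts of tables that have them.

We use the following terms. The notation pw always refers to the original maps.

- The least state on each cycle of a is a *cut state*.
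- The *cut automaton* redirects the a-transitions of the cut states to a new sink ⊥. All other states are final.
- The *height* of p is the number of letters a needed to reach ⊥ from p in the cut automaton.
- The *label* λ(p) is the symbol ∗ if pb^L lies on a b-cycle of length at most L. Otherwise it is the state pb^L.
- Distinct states p and q are *twins* if pa = qa and pb = qb.

Cut states and heights depend only on a, and labels depend only on b. We claim that the following six properties hold with probability 1 − O(K³/N).

**(P1)** *The map a has at most ℓ cycles. All heights are at most N^{2/3}. Each state has at most ℓ preimages under each letter.*

Given its cyclic points, a permutes them uniformly. Hence the expectation of 2^{number of cycles} is at most N+1, and Markov's inequality applies. A given trajectory has more than N^{2/3} distinct states with probability exp(−Ω(N^{1/3})). The bound on preimages fails with probability at most kN/ℓ!.

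**(P2)** *There are at most ℓ pairs of twins, and these pairs are disjoint.*

The pairs (pa,pb) are independent and uniform among N² values. Three of them coincide with probability at most 1/N. At least ℓ of them repeat an earlier value with probability at most C(N,ℓ)N^{−ℓ} ≤ 1/ℓ!.

**(P3)** *Each label belongs to at most K states. Distinct cut states have distinct labels.*

We use a trajectory argument of the kind found in [10]. Choose ℓ independent uniform starting states and follow b for 2L steps from each in turn. Until a trajectory meets itself or an earlier one, each of its states is a new uniform sample. Its conditional probability of such a meeting is thus at most

η = ℓ(2L+1)²/N ≤ 9ℓ⁷/N.

If all starting states have the same label, every trajectory after the first has such a meeting. If some label belongs to more than K states, all starting states have that label with probability at least (K/N)^ℓ. Such a label therefore exists with probability at most

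η^{ℓ−1}(N/K)^ℓ ≤ N(9/ℓ)^{ℓ−1}.

Given that there is no such label, symmetry shows that two fixed distinct states share a label with probability at most K/N. The cut states are independent of b. Under (P1), they add at most ℓ²K/N to the failure probability.

**(P4)** *If λ(p) ≠ λ(q), then pb^i and qb^i have different heights for some i ≤ L.*

Fix a map a satisfying (P1). There are at most ℓ states of height 1. For d > 1, there are at most ℓ times as many states of height d as of height d−1. Hence no height is shared by more than a fraction ℓ/(ℓ+1) of the states.

Fix p and q, and reveal b along their two trajectories in parallel. Call a step *fresh* if the two current states differ and b is still unrevealed at one of them. Revealing that value last shows that the next heights agree with conditional probability at most ℓ/(ℓ+1).

If λ(p) ≠ λ(q), the current states differ at all times up to L. Moreover, one of the two labels is not ∗, so its trajectory has no repetition up to time L. At least L/2 steps are therefore fresh. The failure probability over all pairs is at most N²(ℓ/(ℓ+1))^{L/2}.

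**(P5)** *If p ≠ q are not twins, then λ(pw) ≠ λ(qw) for some w ∈ {ε, a, aa, ba}.*

Fix a map b whose labels each belong to at most K states. At most NK pairs have λ(p) = λ(q). For each such pair, λ(pa) = λ(qa) has probability at most K/N.

Suppose that x ∈ {a,b} maps {p,q} to a different two-element set. One of px and qx lies outside {p,q}. Reveal its image under a last. Then λ(pxa) = λ(qxa) has conditional probability at most K/N. Violations of this kind have total probability at most 2K³/N.

In any other violation, one of a and b maps {p,q} onto itself, and the other maps it onto itself or to a single state. With both maps random, this has probability O(N^{−3}) for each pair and O(1/N) in total.

**(P6)** *If the reachable part has t states, each of them is reached by a word of length O(N^{2/3}).*

Explore from state 1 in breadth-first order. After j states have been processed, the discovered states are 1 and the values of kj independent uniform samples. By the bounded differences inequality, their number is N(1−e^{−kj/N}) ± O(ℓ√N) for all j, except with probability O(1/N).

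The function 1−e^{−kx}−x is strictly concave and vanishes at 0 and ν. So the queue has length Ω(N^{2/3}) whenever N^{2/3} ≤ j ≤ t − N^{2/3}. When a layer begins, the queue is exactly that layer. Thus O(N^{1/3}) layers begin in this range, and O(N^{2/3}) begin outside it.

*Construction of the oracles.* Take a table with (P1)–(P6) whose reachable part has t states.

In the cut automaton, any two distinct states that are not twins are separated by a word of length O(N^{2/3}). To see this, follow the word from (P5), but stop if either current state is a cut state. The current states are distinct. They have different heights or different labels, using (P3) if both are cut states. By (P4), some b^i with i ≤ L leads to different heights, and a power of a then separates them.

Let c₁,…,c_r be the cut states in the reachable part. Define *entries* e₀ = 1 and e_i = c_i a. Restrict the cut automaton to the t states and ⊥, and add states d₀,…,d_r, with d₀ initial. Let b take d_i to e_i, and let a take d_i to d_{i+1} for i < r. All their other transitions lead to ⊥.

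This automaton has at most m = t+ℓ+2 states, and a^R takes all of them to ⊥. Each of the t states is reached from an entry by the part of a shortest original path that follows its last cut transition. By (P6), all states are reached within R letters.

Words of length O(N^{2/3}) already divide the states into at least t−ℓ classes. Allowing one more letter either refines this partition or leaves it unchanged forever. Hence 2ℓ+2 further letters separate all inequivalent states. The minimized automaton is therefore an m-oracle with at least t−ℓ states.

*Counting the languages.* The language of the oracle determines the languages of the entries, as its quotients by the words a^i b. It therefore determines the automaton induced on the equivalence classes of the t states. By (P2), these classes are singletons apart from at most ℓ pairs.

To recover the original structure, it suffices to specify:

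- which classes are pairs;
- which member of a pair is the target, for each of the at most 2kℓ² transitions into these pairs;
- which member of its class each entry is;
- the list c₁,…,c_r.

This takes O(log² t) bits. We started from at least T(t)/2 structures, so the lemma follows. ∎

*Proof of Theorem 5.* Choose t = n − Θ(log n) so that Lemmas 9, 7 and 8 give structures D̂ with at most n states. By Theorem 2,

|𝒟| ≥ T(n) · n^{−O(log n)}. (1)

Make g₃ the only final state. For each D₀ ∈ 𝒟, form a word as follows. Go through all v ∈ W, using ⟨v,π⟩ to move g₁ to g₂ when the answer differs from D₀(v), and to change nothing otherwise. Then append a block that moves g₁ to g₃, moves g₂ to g₁ and fixes g₃.

In D̂, this word takes g₁ to g₃ if D = D₀, and back to g₁ otherwise. It always fixes g₃. For 𝒴 ⊆ 𝒟, let w_𝒴 be the concatenation of these words over D₀ ∈ 𝒴. Then D̂ accepts w_𝒴 exactly when D ∈ 𝒴. So chains shatter |𝒟| examples.

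For the upper bound, consider examples with a common structure. Suppose that a clause covers one of them and is determinate on it. The values of its variables are fixed by binary literals, so they do not depend on F. On this structure, the clause therefore expresses S ⊆ F for some set S of states.

Counting also the clauses that cover none of these examples, there are at most 2ⁿ+1 possible divisions. A shattered set thus has at most n examples for each of the O(T(n)) structures. ∎

PAC-learning a class of VC dimension V, with fixed error ε ≤ 1/8 and fixed failure probability δ ≤ 1/100, takes Θ(V) examples [3, 11]. This gives an unconditional counterpart to Corollary 15 of [15].

**Corollary 10.** Fix such ε and δ. If the sample size may not depend on the length of the target, then T(n) · n^{±O(log n)} examples are necessary and sufficient to PAC-learn chains from automata with at most n states. The lower bound holds for arbitrary hypotheses and unlimited running time.

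## 4 Sample Size for Nondeterminate Horn Clauses

Kietz's second result concerns nondeterminate clauses of depth one and arity two. On automata, dropping determinacy raises the VC dimension by a factor of essentially 2ⁿ.

**Theorem 11.** For fixed k ≥ 2,

2ⁿT(n) · n^{−O(log n)} ≤ V_all(n) = O(2ⁿT(n)).

If every example also contains a literal p(s,q) for each of its states q, the same bounds hold for clauses of depth one and arity two.

*Proof.* The upper bound is the number of examples.

For the lower bound, keep the family 𝒟 of (1). Let Q_D be the set of states of D other than ⊥. For each S ⊆ Q_D of size ⌊|Q_D|/2⌋, form an example (D̂,S). Its final states are S, the states of room 3, and g₃. By Lemma 9 there are at least |𝒟| · 2^{n−O(log n)} such pairs.

Clause bodies can be conjoined. It is therefore enough to find, for each (D̂₀,S₀), a clause that excludes this example and covers all the others. A body can express Yu = Y′u′, for nonempty words u and u′, by two chains of binary literals ending in the same variable. It can likewise express f(Yu), and it can name any gate by a word starting at X₀.

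We first restrict a variable to {g₁,g₂,g₃}. Let c be the identity command, and let c′ map all rooms into {1,2,3} while fixing these three. Put

u = c a^{κ+R} z c′ z.

From any state, the prefix ca^κ leads into a room or into D, because the letter a never completes z. The next R letters leave the run in a room. A state of a room is reached from its entry by a proper prefix of z, so by (∗) the following z leads to the gate. Hence u maps every state into {g₁,g₂,g₃}, and it fixes these three. The condition Z = Yu, for a new variable Y, gives the required restriction.

Let v₁,…,v_r ∈ W reach the states of Q_{D₀} ∖ S₀ in D₀. Take variables Z₀,…,Z_r restricted as above. Choose blocks α, β and ρ that send (g₁,g₂,g₃) to (g₂,g₂,g₃), (g₃,g₂,g₃) and (g₁,g₃,g₃), respectively. Require

Z₀α = g₂, Z_iβ = Z_{i+1}α for 0 ≤ i < r, Z_rβ = g₃.

The solutions are the sequences g₂,…,g₂,g₁,g₃,…,g₃, with the single g₁ in any position.

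Put w₀ = w_{𝒟∖{D₀}} and w_i = [1→D]v_i for i ≥ 1. Require f(Z_i ρ w_i) for every i. From g₃, each w_i ends in a final state. So the clause says exactly that some w_i leads from g₁ to a final state.

- If D ≠ D₀, the word w₀ does so.
- If D = D₀ and S ≠ S₀, then S contains a state outside S₀, since the two sets have equal size. The corresponding w_i does so.
- On (D̂₀,S₀), none of the words does so.

For the last statement, add p(X₀,Y) for every variable Y. This leaves coverage unchanged and links every variable to the head in one step. ∎

## 5 The Size of Consistent Determinate Horn Clauses

Kietz closes with a warning that adding determinate literals can make a hypothesis explode. The oracle construction shows how large the explosion can be.

Let H(n) be the least number with the following property: whenever a set of labelled examples with at most n states each has a consistent determinate clause, it has one with at most H(n) variables. The number of examples is not restricted.

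**Theorem 12.** For fixed k ≥ 2,

T(n) · n^{−O(log n)} ≤ log₂ H(n) = O(T(n) log n).

We force a word to run a binary counter, a standard source of long witnesses [17]. The new point is that every oracle can hold its own digit.

**Lemma 13.** There is a set of automata, each with at most n states, whose shortest common word exists and has length at least 2^{|𝒟|} − 1.

*Proof.* List W as v₁,…,v_J. Order the oracles lexicographically by their answer vectors, with the smallest holding the least significant digit.

Use the seven gates to represent the value *dead* and the six pairs (β,σ), where β ∈ {0,1} and σ ∈ {<,=,>}. The initial gate is (0,=), and the only final state is (1,=).

A *round* announces a vector α ∈ {0,1}^J. It is a word I_{1,α₁}⋯I_{J,α_J}, in which each *instruction* I_{j,α_j} has the form ⟨v_j,π⟩. If σ is "=", the instruction replaces it by the result of comparing D(v_j) with α_j. Otherwise it leaves σ unchanged. After this comparison, the last instruction also applies

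(1,<) ↦ (0,=), (0,=) ↦ (1,=), (β,>) ↦ (β,=).

It sends the two remaining pairs to *dead*, which all instructions fix.

Consider a round in which no automaton dies. If α is the vector of an oracle, that oracle's digit changes from 0 to 1 and all lower digits change from 1 to 0. The counter increases by one. If α is the vector of no oracle, the counter does not increase. So acceptance by all the D̂ requires at least 2^{|𝒟|} − 1 rounds, and that many rounds suffice.

We now add automata that force the input to consist of rounds. A parser with O(log m) states splits its input into blocks, by reading κ letters and then waiting for z. It also counts the blocks in groups of 22. Each instruction is exactly one group, and instructions with different indices j are different words.

One automaton checks that the input is a nonempty sequence of groups beginning with I_{1,0} or I_{1,1}. For each j < J, another checks that every group equal to I_{j,0} or I_{j,1} is followed by I_{j+1,0} or I_{j+1,1}. For j = J, the group must be followed by I_{1,0}, by I_{1,1}, or by the end of the input.

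Each checker combines the parser with comparisons against at most four fixed words of length O(R). It has O(R log m) ≤ n states. By induction on the groups, the checkers jointly accept exactly the nonempty sequences of rounds. ∎

*Proof of Theorem 12.* Take the automata of Lemma 13 as positive examples. Add the positive example with state set Σ, transitions qx = x, and all states final. The only negative example is the one-state automaton with no final state. The chain of a common word is consistent with this sample.

Consider any consistent determinate clause. In the added positive example, a state has either no predecessor or k predecessors under each letter. So every variable other than X₀ is introduced as the second argument of a literal.

The clause contains some literal f(Y), since it would otherwise cover the negative example. The introducing literals from X₀ to Y spell a word accepted by all positive examples, and they pass through distinct variables. The clause thus has at least 2^{|𝒟|} variables, and (1) gives the lower bound.

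For the upper bound, take a consistent determinate clause and identify variables that have the same value in every positive example. The result still covers the positive examples and is determinate on them. It is more specific, so it still excludes the negative examples. Values depend only on structures, so at most n^{O(T(n))} variables remain. ∎

## 6 Conclusion

On the automata of Kietz's reduction, over any fixed alphabet of at least two letters, clauses of unrestricted length allow almost no generalization in the worst case. Up to a factor n^{O(log n)}, determinate clauses need one example for every transition structure, and nondeterminate clauses need as many examples as exist. Counting gives the matching upper bounds, so these lower bounds cannot be raised by more than that factor.

The hard targets are very long. If the sample size may depend on the length of the target, polynomially many examples suffice, and the obstacle is computational [6, 8]. We do not know whether the factor n^{O(log n)} can be replaced by a polynomial.
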